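\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\U}{\mathcal{N}}

\begin{document}

\title{On the maxmin procedure and the inheritance of superadditivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maxmin procedure turns a finite TU-game with strategies into a TU-game. Fiestras-Janeiro, Garc\'{\i}a-Jurado, Meca and Mosquera characterized it by five properties. We prove that one of them, monotonicity, is redundant. We then require irrelevance of weakly dominated threats only for duplicated strategies, and ask that superadditivity be inherited. Here we assume that there are at least three potential players and that their names are irrelevant. If the other four properties are kept and additivity over independent problems is imposed, we obtain exactly the averages of a one-parameter family that joins the maxmin procedure to the mixed procedure of von Neumann and Morgenstern. Alternatively, we keep only merge invariance, irrelevance of duplicates and inheritance of superadditivity, and ask that each player's worth be attained at some strategy profile. Then the maxmin procedure is the only one that ever gives a proper coalition more than its worst worth.
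\end{abstract}

\section{Introduction}

The problem of summarizing strategic possibilities in a characteristic function goes back to \citet{vNM}, who assigned to each coalition what it can guarantee with mixed strategies. \citet{Carpente} axiomatized this method and its counterpart for pure strategies. \citet{FGMM} considered the wider model of TU-games with strategies, in which every strategy profile determines a whole TU-game. Their main theorem characterizes the maxmin procedure by individual objectivity, monotonicity, irrelevance of weakly dominated strategies, irrelevance of weakly dominated threats and merge invariance.

In this paper we improve that theorem in two ways. First, Theorem~\ref{thm:four} reaches the same conclusion without monotonicity. Second, we examine what happens without the property on threats, which is the one that makes the procedure pessimistic. We retain it only for duplicated strategies, and we use as an axiom a fact that \citet{FGMM} proved about their procedure: it transmits superadditivity. This second part assumes at least three potential players and reads merge invariance so that names of players do not matter. It contains two complete classifications.
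\begin{itemize}
\item Suppose that each player must be assigned one of the worths that he has in the original games. Then monotonicity and irrelevance of weakly dominated strategies, other than duplicates, can be discarded too. Only the maxmin procedure and the procedures that give every proper coalition its worst worth remain (Theorem~\ref{thm:dich}).
\item Suppose instead that we keep the other four original properties and impose additivity over independent problems. Then every coalition is evaluated as if it could randomize, while the outsiders learn its realized choice with some probability $\lambda$. The result is averaged over $\lambda$ with a uniquely determined probability measure (Theorem~\ref{thm:rep}).
\end{itemize}

The closest results that we know are those of \citet{Carpente} and \citet{FGMM}. Work on the same model under the name of biform games, from \citet{BS} to \citet{Xiang}, reduces it to a strategic game instead. The value of matrix games was characterized by \citet{Vilkas}, \citet{Hart} and \citet{Norde}, maximin strategies by \citet{Brandl}, and a value for strategic games with side payments by \citet{KN}. Those characterizations use axioms that involve convex combinations or sums. As a by-product of our analysis, Corollary~\ref{cor:zero} obtains the mixed value from axioms that mention neither lotteries nor sums of games.

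Several ideas that we use come from other contexts. Invariance to duplicated columns appears in \citet{Milnor}. Zero-sum games with leakage of the chosen strategy were studied by \citet{Alon}. Our Lemma~\ref{lem:round} is a hat-guessing statement of the kind used by \citet{Aggarwal} and \citet{BenZwi} to derandomize auctions, and we prove it with the rounding method of \citet{BF}. The plan of the proof of Theorem~\ref{thm:rep}, a comparison result followed by the Riesz representation theorem, parallels the treatment of monotone additive statistics by \citet{Mu}.

Two examples explain our approach. A firm chooses one of two markets and a rival blocks one of them. The firm earns $1$ if it is not blocked and $0$ otherwise. Now give the rival a third strategy that blocks both markets. Formally, this strategy is a weakly dominated threat, because for each choice of the firm some old strategy is equally harmful. To declare it irrelevant is therefore to assume that the rival knows the firm's choice in advance. If the firm tosses a coin and the rival learns the result only with probability $\lambda$, the firm can guarantee $(1-\lambda)/2$ in the original situation.

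Next, consider three firms, each of which announces a number in $\{0,1,2\}$. Firm $i$ pays a fine of $1$ if the sum is congruent to $i$ modulo $3$. Up to duplicates, all firms face the same problem: the others determine which of its three numbers is fined. Exactly one fine is always paid. Hence a superadditive game that treats the firms alike and has total worth $-1$ gives each of them at most $-1/3$, which is the mixed value. If that worth must also be one of the possible payoffs, it is $-1$, which is the maxmin worth. In this example pessimism is a consequence of superadditivity.

Section~2 recalls the model and removes monotonicity. Section~3 contains the two classifications. Section~4 deals with zero-sum games and simple games, and Section~5 concludes. The longer proofs are in the Appendix.

\section{The maxmin procedure}

Let $\U$ be the universe of potential players and $N\subset\U$ a non-empty finite set. A TU-game is a map $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$. It is \emph{superadditive} if $v(S\cup T)\geq v(S)+v(T)$ for disjoint $S,T$, and \emph{additive} if equality always holds. A coalition is \emph{proper} if it differs from $\emptyset$ and $N$.

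\begin{definition}
A \emph{TU-game with strategies} on $N$ is a pair $(X,V)$, where $X=\prod_{i\in N}X_i$ is a product of non-empty finite sets and $V(x)$ is a TU-game on $N$ for each $x\in X$. A \emph{procedure} $\phi$ assigns to every such pair, for every $N$, a TU-game $\phi(X,V)$ on $N$. With $X_S=\prod_{i\in S}X_i$, the \emph{maxmin procedure} is
\[
\psi(X,V)(S)=\max_{x_S\in X_S}\ \min_{x_{N\setminus S}\in X_{N\setminus S}}V(x_S,x_{N\setminus S})(S).
\]
\end{definition}

We write $(X^{-x_j},V)$ for the result of deleting strategy $x_j$. We write $(X^S,V^S)$ for the result of replacing a non-empty coalition $S$ by one player $[S]$ with strategy set $X_S$. A coalition containing $[S]$ then has the worth of the corresponding coalition containing $S$. The five properties of \citet{FGMM} are the following.

\begin{description}
\item[Individual objectivity.] If $V(x)(i)=c$ for all $x$, then $\phi(X,V)(i)=c$.
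\item[Monotonicity.] If $V(x)\geq W(x)$ for all $x$, then $\phi(X,V)\geq\phi(X,W)$.
\item[Irrelevance of weakly dominated strategies.] Let $i\in S$. If some $x_i'\neq x_i$ satisfies $V(x_{-i},x_i')(S)\geq V(x_{-i},x_i)(S)$ for all $x_{-i}$, then $\phi(X,V)(S)=\phi(X^{-x_i},V)(S)$.
\item[Irrelevance of weakly dominated threats.] Let $S\neq\emptyset$ and $j\notin S$. If for every $x_{-j}$ some $x_j'\neq x_j$ satisfies $V(x_{-j},x_j')(S)\leq V(x_{-j},x_j)(S)$, then $\phi(X,V)(S)=\phi(X^{-x_j},V)(S)$.
\item[Merge invariance.] For $S\neq\emptyset$ and $T\subset N\setminus S$, we have $\phi(X,V)(T)=\phi(X^S,V^S)(T)$ and $\phi(X,V)(T\cup S)=\phi(X^S,V^S)(T\cup\{[S]\})$.
\end{description}

The original statement does not specify which element of $\U$ is $[S]$. We allow any element not in $N\setminus S$, so the case $|S|=1$ says that names are irrelevant. Theorem~\ref{thm:four} is also valid under any fixed naming rule. Under such a rule, invariance to renaming players must be added to the hypotheses in Sections~3 and~4.

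\begin{theorem}\label{thm:four}
A procedure satisfies individual objectivity, irrelevance of weakly dominated strategies, irrelevance of weakly dominated threats and merge invariance if and only if it is $\psi$. If $|\U|\geq2$, none of these four properties can be omitted, even in the presence of monotonicity.
\end{theorem}

\begin{proof}
Theorem~1 of \citet{FGMM} shows that $\psi$ has all five properties. Let $\phi$ have the four in the statement. By merge invariance, it suffices to prove $\phi(X,V)(i)=\psi(X,V)(i)$ for single players $i$.

Take $j\neq i$. For each $x_{-j}$, choose $b(x_{-j})\in X_j$ minimizing $V(x_{-j},\cdot)(i)$. Add a new strategy $x_j^*$ with
\[
V(x_{-j},x_j^*)=V(x_{-j},b(x_{-j})).
\]
It is a weakly dominated threat for $\{i\}$, so its addition does not change the worth that $\phi$ assigns to $i$. While $x_j^*$ is present, every old strategy of $j$ is also a weakly dominated threat, and we delete these one at a time.

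After doing this successively for all $j\neq i$, every outsider has one strategy, and the worth of $i$ at $x_i$ is $\min_{x_{-i}}V(x_i,x_{-i})(i)$, computed in the original game. A maximizer of this expression weakly dominates the other strategies of $i$. Once they are deleted, individual objectivity gives $\phi(X,V)(i)=\psi(X,V)(i)$.

For independence, consider the zero procedure, the \emph{minmin} procedure $\min_xV(x)(S)$, the \emph{maxmax} procedure $\max_xV(x)(S)$, and the procedure that adds $1$ to $\psi(X,V)(S)$ whenever $|S|\geq2$. All are monotone, and they violate only the first, second, third and fourth property, respectively.
\end{proof}

The auxiliary threat $x_j^*$ is adapted from the proof in \citet{FGMM}, where it is combined with truncations of the worths. Since we never truncate, merging is the only step that creates new TU-games. Thus the characterization also holds for procedures defined only when all $V(x)$ belong to a given class closed under merging. Examples are additive games, simple games and the negatives of airport games.

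\section{Inheritance of superadditivity}

The results of this section rest on merge invariance and the next two properties.

\begin{description}
\item[Irrelevance of duplicates.] Let $S\neq\emptyset$ and $j\in N$. If some $x_j'\neq x_j$ satisfies $V(x_{-j},x_j')(S)=V(x_{-j},x_j)(S)$ for all $x_{-j}$, then $\phi(X,V)(S)=\phi(X^{-x_j},V)(S)$.
\item[Transmission of superadditivity.] If every $V(x)$ is superadditive, then so is $\phi(X,V)$.
\end{description}

The first is the special case of the two dominance properties in which a strategy is merely listed twice. It makes no assumption about the aims or the information of the players. The second is satisfied by $\psi$ \citep[Theorem~2]{FGMM}.

\begin{definition}
A procedure is \emph{admissible} if it satisfies irrelevance of duplicates, merge invariance and transmission of superadditivity.
\end{definition}

We begin by reducing admissible procedures to functions of matrices. A \emph{matrix} is a map $A:R\times C\to\mathbb{R}$, with $R$ and $C$ non-empty and finite. An \emph{expansion} of $A$ is a matrix of the form $A(\pi(\cdot),\sigma(\cdot))$, where $\pi$ and $\sigma$ are maps onto $R$ and $C$. For $S\neq\emptyset$, let $V_S$ be the matrix with rows $X_S$, columns $X_{N\setminus S}$ and entries $V(x)(S)$. It has one column when $S=N$.

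\begin{lemma}\label{lem:dup}
Let $\phi$ satisfy irrelevance of duplicates. Let $(X,V)$ and $(Y,W)$ have the same players and let $S\neq\emptyset$. If there are onto maps $\pi_i:Y_i\to X_i$ with $W(y)(S)=V(\pi(y))(S)$ for all $y$, then $\phi(Y,W)(S)=\phi(X,V)(S)$.
\end{lemma}

\begin{proof}
Suppose first that $X_i\cap Y_i=\emptyset$ for all $i$. Extend $\pi_i$ by the identity on $X_i$. On $\prod_i(X_i\cup Y_i)$, define $U(z)=W(z)$ if $z\in Y$ and $U(z)=V(\pi(z))$ otherwise. Strategies of $i$ with the same image under $\pi_i$ are duplicates for $S$. By deleting duplicates one at a time we can reach either $(X,V)$ or $(Y,W)$, which proves the equality. In general, compare both games with a copy of $(X,V)$ whose strategies have new labels.
\end{proof}

\begin{lemma}\label{lem:f}
Let $|\U|\geq3$ and let $\phi$ be admissible. There are real functions $f$ on matrices and $g$ on non-empty finite subsets of $\mathbb{R}$ such that
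\[
\phi(X,V)(S)=f(V_S)\ \text{ for proper }S,\qquad \phi(X,V)(N)=g(\{V(x)(N):x\in X\}).
\]
The function $f$ is invariant under expansions. Moreover:
\begin{itemize}
\item[(a)] If $E$ is the set of entries of $A$, then $f(A)+f(0)\leq g(E)$.
\item[(b)] For $H_1,\dots,H_n:R_1\times\dots\times R_n\times Z\to\mathbb{R}$, we have $\sum_if(H_i)\leq f(\sum_iH_i)$. On the left, $H_i$ is read as a matrix with rows $R_i$ and all other coordinates as columns. On the right, the rows are $\prod_iR_i$ and the columns are $Z$.
\end{itemize}
\end{lemma}

\begin{proof}
For distinct $i,j$, let $f_{ij}(A)$ be the worth assigned to $i$ in a game on $\{i,j\}$ with $V_{\{i\}}=A$. By Lemma~\ref{lem:dup}, this is well defined and invariant under expansions. Renaming one player gives $f_{ij}=f_{kj}=f_{ik}$ for distinct $i,j,k$. In particular $f_{ij}=f_{kj}=f_{ki}=f_{ji}$, so all these functions equal a single $f$. Merging first $S$ and then $N\setminus S$ gives the formula for proper $S$.

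Let $g(E)$ be the worth assigned in the one-player game with strategy set $E$ in which strategy $e$ yields $e$. It does not depend on the name of the player. Merging $N$ and applying Lemma~\ref{lem:dup} gives the second formula.

For (a), apply transmission of superadditivity to two players whose games $V(x)$ are additive, with individual worths $A$ and $0$. For (b) with $n=2$, do the same with three players, strategy sets $R_1,R_2,Z$ and individual worths $H_1,H_2,0$. The general case follows by induction. At step $k$, apply the case $n=2$ to $H_1+\dots+H_k$ and $H_{k+1}$, with the three sets $R_1\times\dots\times R_k$, $R_{k+1}$ and $R_{k+2}\times\dots\times R_n\times Z$.
\end{proof}

Observe that $n$ is arbitrary in (b), even if $\U$ has only three elements.

We now define the procedures suggested by the first example of the Introduction. For a matrix $A$ and $p$ in the set $\Delta(R)$ of probability distributions on its rows, put
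\[
\alpha_A(p)=\sum_rp_r\min_cA(r,c),\qquad \beta_A(p)=\min_c\sum_rp_rA(r,c).
\]
These are the amounts that $p$ guarantees when the realized row is observed by the opponent and when it is not.

\begin{definition}
For $\lambda\in[0,1]$, let
\[
v_\lambda(A)=\max_{p\in\Delta(R)}\{\lambda\alpha_A(p)+(1-\lambda)\beta_A(p)\}.
\]
The \emph{$\lambda$-leakage procedure} is given by $\psi_\lambda(X,V)(S)=v_\lambda(V_S)$ for $S\neq\emptyset$.
\end{definition}

Thus $\psi_1=\psi$, whereas $v_0$ is the mixed value and $\psi_0$ is the procedure of von Neumann and Morgenstern. Every $\psi_\lambda$ is admissible, as we check in the Appendix. Call $\phi$ \emph{feasible} if $\phi(X,V)(N)\leq\max_xV(x)(N)$ always holds. The next theorem, proved in the Appendix, says that $\psi_0$ is the largest feasible admissible procedure.

\begin{theorem}\label{thm:bound}
Let $|\U|\geq3$. Every feasible admissible procedure $\phi$ satisfies $\phi(X,V)\leq\psi_0(X,V)$ for all $(X,V)$.
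\end{theorem}

Our first classification uses the following strengthening of individual objectivity.

\begin{description}
\item[Individual attainability.] For every $(X,V)$ and $i\in N$, there is $x\in X$ with $\phi(X,V)(i)=V(x)(i)$.
\end{description}

It asks the procedure to select one of the player's possible worths, without saying which.

\begin{theorem}\label{thm:dich}
Let $|\U|\geq3$. A procedure $\phi$ is admissible and satisfies individual attainability if and only if one of the following holds.
\begin{itemize}
\item[(i)] $\phi=\psi$.
\item[(ii)] There is a function $g$, with $g(E)\in E$ for all non-empty finite $E\subset\mathbb{R}$, such that for every $(X,V)$ we have $\phi(X,V)(N)=g(\{V(x)(N):x\in X\})$ and $\phi(X,V)(S)=\min_xV(x)(S)$ for all proper $S$.
\end{itemize}
In particular, $\psi$ is the only such procedure that, in some game, gives some proper coalition more than its worst worth.
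\end{theorem}

\begin{proof}
Attainability, irrelevance of duplicates and merge invariance are immediate for both types, and $\psi$ transmits superadditivity. In case (ii), let all $V(x)$ be superadditive and let $S,T$ be disjoint and non-empty. Both are proper, and for some $x$,
\[
\phi(X,V)(S\cup T)=V(x)(S\cup T)\geq V(x)(S)+V(x)(T)\geq\phi(X,V)(S)+\phi(X,V)(T).
\]

Conversely, take $f$ and $g$ from Lemma~\ref{lem:f}. By attainability, $f(A)$ is an entry of $A$ and $g(E)\in E$. Hence $\phi$ is feasible, and $f\leq v_0$ by Theorem~\ref{thm:bound}. For $A,B$ with the same rows and columns, apply Lemma~\ref{lem:f}(b) with $n=2$, $R_2$ a singleton, $H_1=A$ and $H_2=B-A$. This yields
\[
f(B)\geq f(A)+\min(B-A).
\]
So $f$ is monotone, is continuous in the entries, and satisfies $f(A+a)=f(A)+a$ for constants $a$.

Next we show that $f\leq v_1$. Let $a=v_1(A)$ and $b>\max A$. Let $B$ equal $a$ where $A\leq a$ and $b$ elsewhere. Every row of $B$ contains $a$, so every row average is below $b$, and thus $v_0(B)<b$. Since $f(B)\in\{a,b\}$, we get $f(A)\leq f(B)=a$.

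For $t>0$, let $h(t)$ be the value of $f$ at the one-column matrix with entries $0$ and $t$. The function $h(t)/t$ is continuous and takes values in $\{0,1\}$, so it is constant. In both cases below we may assume, by expanding, that $A$ has at least two rows and two columns.

Suppose that $h(t)=t$ for all $t$. Let $a=v_1(A)$ and $e<\min A$. Let $B$ equal $a$ on one maxmin row of $A$ and $e$ on the other rows. Then $f(A)\geq f(B)=e+h(a-e)=a$, so $f=v_1$. Lemma~\ref{lem:f}(a), applied to a one-column matrix, gives $g(E)\geq\max E$. Hence $\phi=\psi$.

Suppose that $h(t)=0$ for all $t$. Let $J_t$ be the matrix on $\{0,1\}^2$ with $J_t(0,0)=0$ and all other entries $t$. Apply Lemma~\ref{lem:f}(b) to
\[
H_1(r_1,r_2,z)=J_t(r_1,z),\qquad H_2(r_1,r_2,z)=J_t(r_2,1-z),
\]
both of which are expansions of $J_t$. Their sum equals $t$ on row $(0,0)$ and is at most $2t$ elsewhere. Therefore $2f(J_t)\leq t+h(t)=t$, and attainability forces $f(J_t)=0$. For large $t$, the matrix $A-\min A$ lies below the expansion of $J_t$ whose only zero is at a minimal entry of $A$. Hence $f(A)=\min A$, and (ii) holds.
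\end{proof}

None of the four properties in Theorem~\ref{thm:dich} can be omitted. The procedure $\psi_0$ violates only attainability, and the maxmax procedure violates only transmission of superadditivity. Using $\psi$ when $|X|$ is even and minmin otherwise violates only irrelevance of duplicates. Using $\psi$ when $|N|\leq2$ and minmin otherwise violates only merge invariance.

Our second classification does not assume attainability. For two games on $N$, let $(X,V)\oplus(Y,W)$ have strategy sets $X_i\times Y_i$ and associate $V(x)+W(y)$ with the profile $(x,y)$.

\begin{description}
\item[Additivity.] $\phi((X,V)\oplus(Y,W))=\phi(X,V)+\phi(Y,W)$.
\end{description}

Additivity says that two unrelated problems may be evaluated together or separately, with the same result. The proof of the next theorem is in the Appendix.

\begin{theorem}\label{thm:rep}
Let $|\U|\geq3$. A procedure $\phi$ is admissible and satisfies individual objectivity, monotonicity, irrelevance of weakly dominated strategies and additivity if and only if there is a Borel probability measure $\mu$ on $[0,1]$ such that
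\[
\phi(X,V)(S)=\int_{[0,1]}\psi_\lambda(X,V)(S)\,d\mu(\lambda)\qquad\text{for all }(X,V)\text{ and }S.
\]
The measure $\mu$ is unique.
\end{theorem}

The maxmin procedure corresponds to the point mass at $1$. The following example shows that Theorems~\ref{thm:bound}, \ref{thm:dich} and~\ref{thm:rep} all fail with only two potential players.

\begin{example}
Let $|\U|=2$. We define two procedures. Both give the grand coalition $\max_xV(x)(N)$, and both clearly satisfy merge invariance and irrelevance of duplicates.

The first gives a player with matrix $A$ the average of $\max_r\min_cA(r,c)$ and $\min_c\max_rA(r,c)$. If one player uses a maxmin strategy and the other a best reply, they obtain at least their maxmin and minmax worths, respectively. Averaging over the two roles shows that superadditivity is transmitted. The other properties in Theorem~\ref{thm:rep} hold for each of the two terms. However, the $3\times3$ identity matrix receives $1/2$, which exceeds its mixed value $1/3$.

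The second gives a player the largest entry $t$ of $A$ such that some mixed strategy obtains at least $t$ with probability greater than $1/2$ against every column. If both players use such strategies independently, both succeed with positive probability, so superadditivity is transmitted. Attainability holds by definition. The $3\times3$ matrix with zeros on the diagonal and ones elsewhere receives $1$, whereas both types in Theorem~\ref{thm:dich} give it $0$.
\end{example}

\section{Two particular cases}

Each endpoint of the family $\psi_\lambda$ can be recognized by a class of games that it preserves.

\subsection{Zero-sum games with strategies}

A TU-game $v$ is \emph{zero-sum} if $v(S)+v(N\setminus S)=0$ for all $S$. The characteristic functions that \citet{vNM} derived from zero-sum strategic games are superadditive and zero-sum. The next result is a converse.

\begin{corollary}\label{cor:zero}
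Let $|\U|\geq3$. The only feasible admissible procedure for which $\phi(X,V)$ is zero-sum whenever every $V(x)$ is zero-sum is $\psi_0$.
\end{corollary}

\begin{proof}
The minimax theorem gives $v_0(-A^\top)=-v_0(A)$, so $\psi_0$ has the property. Let $\phi$ be any procedure as in the statement. The two-player additive game with individual worths $A$ and $-A$, together with Theorem~\ref{thm:bound}, gives
\[
v_0(A)\geq f(A)=-f(-A^\top)\geq-v_0(-A^\top)=v_0(A).
\]
Lemma~\ref{lem:f}(a) for one-column matrices and feasibility then give $g(E)=\max E$.
\end{proof}

\subsection{Simple games with strategies}

A TU-game $v$ is \emph{simple} if it takes values in $\{0,1\}$, $v(N)=1$, and $v(S)\leq v(T)$ whenever $S\subset T$. If every $V(x)$ is simple, so is $\psi(X,V)$ \citep[Section~4.2]{FGMM}.

\begin{corollary}
Let $|\U|\geq3$. Among the procedures in Theorem~\ref{thm:rep}, only $\psi$ yields a simple game whenever every $V(x)$ is simple.
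\end{corollary}

\begin{proof}
Take two players with two strategies each. Let $V_{\{1\}}$ be the identity matrix, $V(x)(2)=0$ and $V(x)(N)=1$. Player $1$ is assigned $\frac12\int(1-\lambda)\,d\mu(\lambda)$. This number lies in $\{0,1\}$ only if $\mu$ is concentrated at $1$.
\end{proof}

\section{Concluding remarks}

Four of the five original properties suffice to characterize the maxmin procedure. With at least three potential players, its pessimism can also be derived from admissibility and individual attainability. Under the hypotheses of Theorem~\ref{thm:rep}, the only remaining freedom is a distribution over the probability that a coalition's choice is disclosed.

Additivity cannot be dropped from Theorem~\ref{thm:rep}. The coalitionwise maximum of $\psi$ and $\psi_0-1$, which lets a coalition randomize at a fixed cost, has all the other properties; transmission of superadditivity follows from that of $\psi$ and $\psi_0$ together with $\psi\leq\psi_0$. It is not positively homogeneous in the worths, so it is not an average of leakage procedures. We have not classified the procedures that arise without additivity, and we have not considered infinite strategy sets.

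\section*{Appendix}

\noindent\textit{Properties of $\psi_\lambda$.}
Individual objectivity, monotonicity, irrelevance of duplicates, merge invariance and feasibility follow directly from the definition. Moving probability from a row to a row that weakly dominates it decreases neither $\alpha_A$ nor $\beta_A$. This gives irrelevance of weakly dominated strategies.

Let every $V(x)$ be superadditive. Take disjoint non-empty $S,T$, and $p\in\Delta(X_S)$, $q\in\Delta(X_T)$. The minimum of row $(x_S,x_T)$ of $V_{S\cup T}$ is at least the sum of the minima of row $x_S$ of $V_S$ and row $x_T$ of $V_T$. Also, under $p\otimes q$ and against any fixed choice of the outsiders, the expected worths of $S$ and $T$ are at least $\beta_{V_S}(p)$ and $\beta_{V_T}(q)$. Hence
\[
\alpha_{V_{S\cup T}}(p\otimes q)\geq\alpha_{V_S}(p)+\alpha_{V_T}(q),\qquad
\beta_{V_{S\cup T}}(p\otimes q)\geq\beta_{V_S}(p)+\beta_{V_T}(q),
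\]
and $\psi_\lambda$ transmits superadditivity.

Finally, write $(A\oplus B)((r,r'),(c,c'))=A(r,c)+B(r',c')$. If $p$ has marginals $p^1,p^2$, then $\alpha_{A\oplus B}(p)=\alpha_A(p^1)+\alpha_B(p^2)$, and likewise for $\beta$. Thus $v_\lambda(A\oplus B)=v_\lambda(A)+v_\lambda(B)$, which gives additivity.

\medskip
\noindent\textit{Two auxiliary lemmas.}
We now generalize the example of the three fined firms. Fix a matrix $A:R\times C\to\mathbb{R}$, and put $m=|R|$ and $d=\max A-\min A$. We extend $A$ bilinearly to probability distributions. For $x\in R^n$, let $p_x\in\Delta(R)$ be the empirical distribution of its coordinates.

A \emph{line} is a pair $\ell_i(x)=(i,x_{-i})$. Its $m$ points are the elements of $R^n$ that agree with $x$ outside coordinate $i$. A \emph{reply rule} is a map $\gamma$ from lines to $C$, and we put
\[
A^\gamma(x)=\sum_{i=1}^nA\bigl(x_i,\gamma(\ell_i(x))\bigr).
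\]
The column used against $x_i$ thus depends only on the other coordinates.

\begin{lemma}\label{lem:round}
For every $\varepsilon>0$ and all sufficiently large $n$, there is a reply rule $\gamma$ with $A^\gamma(x)\leq n(\beta_A(p_x)+\varepsilon)$ for all $x\in R^n$.
\end{lemma}

\begin{proof}
Let $\theta=3|C|/\varepsilon$. For $p\in\Delta(R)$, put $s_c=A(p,c)-\beta_A(p)\geq0$ and let $q(p)\in\Delta(C)$ have weights proportional to $e^{-\theta s_c}$. Some $s_c$ is zero, so
\[
A(p,q(p))-\beta_A(p)\leq\sum_cs_ce^{-\theta s_c}\leq|C|/\theta=\varepsilon/3.
\]
On each line $\ell$, choose a point $y$ and set $z_\ell=q(p_y)$. The map $q$ is uniformly continuous, and $\|p_x-p_y\|_1\leq2/n$ for points on a common line. Hence, for large $n$ and all $x$,
\[
L_x(z):=\sum_iA(x_i,z_{\ell_i(x)})\leq nA(p_x,q(p_x))+n\varepsilon/3\leq n(\beta_A(p_x)+2\varepsilon/3).
\]

We round the distributions $z_\ell$ to point masses. Call a line \emph{undecided} if $z_\ell$ is not a point mass. Call a point \emph{crowded} if it lies on more than $m$ undecided lines. If there are $u>0$ undecided lines, there are at most $mu/(m+1)<u$ crowded points.

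For each undecided line, choose two columns in the support of $z_\ell$ and introduce a real variable that transfers mass from one to the other. Requiring $L_x$ to remain unchanged at all crowded points gives fewer than $u$ homogeneous linear equations in $u$ variables. Move along a non-zero solution until some positive probability first becomes zero. No support grows and at least one shrinks, so after finitely many repetitions we reach a reply rule $\gamma$.

The number $L_x$ is constant while $x$ is crowded. From the first moment at which it is not, at most $m$ lines through $x$ ever change, and each alters $L_x$ by at most $d$ in total. Thus $A^\gamma(x)\leq n(\beta_A(p_x)+2\varepsilon/3)+md$, which suffices for large $n$.
\end{proof}

\begin{lemma}\label{lem:hat}
Let $f$ be as in Lemma~\ref{lem:f}, and let $(\gamma^w)_{w\in\Omega}$ be a non-empty finite family of reply rules on $R^n$. There is a matrix $H$ with rows $R^n$ and columns $\Omega\times\{1,\dots,n\}\times C$ such that
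\[
nf(A)\leq f(H)\qquad\text{and}\qquad H(x,(w,j,c))\leq A^{\gamma^w}(x)+d\ \text{ for all }x,w,j,c.
\]
\end{lemma}

\begin{proof}
Let $H_i(x,(w,j,c))$ equal $A(x_i,c)$ if $j=i$, and $A(x_i,\gamma^w(\ell_i(x)))$ otherwise. The column of $A$ used here is a function of $(x_{-i},w,j,c)$, and it takes every value in $C$. So $H_i$, with rows indexed by $x_i$, is an expansion of $A$. The matrix $H=\sum_iH_i$ satisfies the first inequality by Lemma~\ref{lem:f}(b). It differs from $A^{\gamma^w}(x)$ in at most one summand, which gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
For the grand coalition the claim is feasibility, so we must show $f(A)\leq v_0(A)$. Fix $\varepsilon>0$ and a large $n$. Apply Lemma~\ref{lem:hat} to the single rule given by Lemma~\ref{lem:round}. By Lemma~\ref{lem:f}(a) and feasibility,
\[
nf(A)\leq f(H)\leq\max H-f(0)\leq n(v_0(A)+\varepsilon)+d-f(0).
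\]
Divide by $n$, and let $n\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
Each $\psi_\lambda$ has the stated properties, and averaging preserves them. Conversely, let $\phi$ have them and take $f$ from Lemma~\ref{lem:f}. Using two-player additive games in which the second player's worth is zero, we see that $f$ is monotone, that it maps a constant matrix to that constant, and that $f(A\oplus B)=f(A)+f(B)$. In particular, $f(A+a)=f(A)+a$. We also have:
\begin{quote}
$(*)$ If $H$ and $H'$ have the same columns and every row of $H$ lies weakly below some row of $H'$, then $f(H)\leq f(H')$.
\end{quote}
Indeed, stack the two matrices. Deleting weakly dominated rows shows that $f$ assigns $f(H')$ to the stack. Now lower all rows that came from $H'$ to a constant below every entry of the stack. This does not increase $f$, and deleting these rows leaves $H$.

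The main part of the proof is the implication
\begin{equation}\label{eq:comp}
v_\lambda(A)\leq v_\lambda(B)\ \text{ for all }\lambda\in[0,1]\quad\Longrightarrow\quad f(A)\leq f(B).
\end{equation}
In Steps 1--3 we assume its hypothesis. Let $B$ have rows $P$ and columns $Q$.

\smallskip
\emph{Step 1: matching both guarantees.}
The set of pairs $(a,b)$ such that $a\leq\alpha_B(p')$ and $b\leq\beta_B(p')$ for some $p'\in\Delta(P)$ is closed, convex and closed downwards. A point outside it is strictly separated from it by a linear functional with non-negative coefficients, which we can normalize to $(\lambda,1-\lambda)$. If $(\alpha_A(p),\beta_A(p))$ were such a point, we would have $v_\lambda(A)>v_\lambda(B)$. Hence, for each $x\in R^n$, we can choose $p'_x\in\Delta(P)$ with
\[
\alpha_B(p'_x)\geq\alpha_A(p_x),\qquad\beta_B(p'_x)\geq\beta_A(p_x).
\]

\smallskip
\emph{Step 2: choosing rows of $B$.}
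We use the inequality of \citet{Hoeffding}: a sum of $n$ independent variables with values in an interval of length $L>0$ falls at least $n\varepsilon$ below its mean with probability at most $e^{-2n\varepsilon^2/L^2}$. Fix $\varepsilon>0$, and put $\kappa=2\varepsilon^2/(1+\max B-\min B)^2$. Fix an integer $K$ with $\kappa K>\log(m|Q|)$.

If $b_1,\dots,b_n$ are independent with law $p'_x$, then
\begin{equation}\label{eq:safe}
\sum_i\min_{c\in Q}B(b_i,c)\geq n(\alpha_A(p_x)-\varepsilon)
\end{equation}
fails with probability at most $e^{-\kappa n}$. For each $w\in Q^n$, the same is true of
\begin{equation}\label{eq:good}
\sum_iB(b_i,w_i)\geq n(\beta_A(p_x)-\varepsilon).
\end{equation}
Independently for each $x\in R^n$, draw $b(x)\in P^n$ from this product law conditioned on \eqref{eq:safe}. Call $x$ \emph{$w$-bad} if $b(x)$ violates \eqref{eq:good}. For large $n$, this has probability at most $2e^{-\kappa n}$. For fixed $w$, these events are independent across $x$.

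Call two points \emph{neighbors} if they differ in exactly one coordinate. A point has fewer than $mn$ neighbors. So the probability that, for some $w$, some point has at least $K$ neighbors that are $w$-bad is at most
\[
(m|Q|)^n(mn)^K(2e^{-\kappa n})^K.
\]
This tends to zero. For each large $n$, we can therefore fix $b(\cdot)$ so that \eqref{eq:safe} always holds and, for every $w$, every point has fewer than $K$ neighbors that are $w$-bad.

\smallskip
\emph{Step 3: choosing reply rules.}
Take $\gamma$ from Lemma~\ref{lem:round}, and define $\gamma^w$ for $w\in Q^n$ as follows. On a line with no $w$-bad point, it agrees with $\gamma$. On any other line, say in direction $i$, choose a $w$-bad point $y$ and use a column that minimizes $A(y_i,\cdot)$.

Fix $x$ and $w$. Distinct lines through $x$ have only $x$ in common, so at most $K$ of them contain a $w$-bad point other than $x$. If $x$ is not $w$-bad, then $\gamma^w=\gamma$ on the remaining lines through $x$, and
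\[
A^{\gamma^w}(x)\leq n(\beta_A(p_x)+\varepsilon)+Kd.
\]
If $x$ is $w$-bad, it is the chosen point on each of the remaining lines, and
\[
A^{\gamma^w}(x)\leq n\alpha_A(p_x)+Kd.
\]
By \eqref{eq:good} in the first case and \eqref{eq:safe} in the second, the matrix $H$ of Lemma~\ref{lem:hat} satisfies
\[
H(x,(w,j,c))\leq\sum_iB(b_i(x),w_i)+2n\varepsilon+(K+1)d.
\]
Let $H'$ have rows $b\in P^n$, the columns of $H$, and entries $\sum_iB(b_i,w_i)+2n\varepsilon+(K+1)d$. Up to the added constant, it is an expansion of the $n$-fold sum $B\oplus\dots\oplus B$. By $(*)$,
\[
nf(A)\leq f(H)\leq f(H')=nf(B)+2n\varepsilon+(K+1)d.
\]
The integer $K$ does not depend on $n$. Dividing by $n$, and letting $n\to\infty$ and then $\varepsilon\to0$, proves \eqref{eq:comp}.

\smallskip
\emph{Step 4: the measure.}
Let $\mathcal{M}\subset C[0,1]$ consist of the functions $\lambda\mapsto v_\lambda(A)$, for all matrices $A$. It is a convex cone containing the constants. By \eqref{eq:comp}, the rule $F(v_{\cdot}(A))=f(A)$ defines a monotone function on $\mathcal{M}$. This function is additive and fixes the constants.

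Extend it to the vector space $\mathcal{M}-\mathcal{M}$ by $F(u-u')=F(u)-F(u')$. The extension is well defined, additive and monotone, and so $|F(u)|\leq\|u\|_\infty$. Being additive and continuous, it is linear.

For $t\in[0,1]$, consider the matrix with rows $(0,0)$, $(t-1,t+1)$ and $(t+1,t-1)$. A distribution with total mass $s$ on the last two rows has $\alpha=s(t-1)$ and $\beta\leq st$, with equality when this mass is split evenly. Thus $v_\lambda=\max\{0,t-\lambda\}$ for this matrix. These functions and the constants span the continuous piecewise linear functions, so $\mathcal{M}-\mathcal{M}$ is dense in $C[0,1]$.

Consequently, $F$ extends uniquely to a bounded linear functional on $C[0,1]$, and $\|F\|=F(1)=1$. By the Riesz representation theorem, there is a unique Borel probability measure $\mu$ with $f(A)=\int v_\lambda(A)\,d\mu(\lambda)$ for all $A$. This proves the formula for proper coalitions and the uniqueness of $\mu$.

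For the grand coalition, merge all players, delete all strategies except a best one, and apply individual objectivity. We obtain $\phi(X,V)(N)=\max_xV(x)(N)$, which equals $\psi_\lambda(X,V)(N)$ for every $\lambda$.
\end{proof}

\end{document}
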